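# Deterministic Full-Batch Zeroth-Order Learning of Lipschitz Convex Losses Needs Nearly $d/\epsilon^4$ Queries in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for zeroth-order (ZO) optimization suggest that deterministic coordinate-wise gradient estimates generalize better than random ones. We show that the order is reversed when function evaluations are counted and the smoothness constant is not bounded in advance. We study convex 1-Lipschitz losses over the unit ball of $\mathbb R^d$, and algorithms that see only exact values of the empirical risk. Let $\epsilon$ be small, let the sample size be $n\ge1/\epsilon$, and let $d\ge Cn^5\log n$. Every deterministic algorithm that guarantees optimization error $\epsilon$ with $Q$ queries, where $d/\epsilon^2\le Q\le cd/(\epsilon^4\log n)$, has worst-case generalization error $\Omega\big(\epsilon^{-1}\sqrt{d/(Q\log n)}\big)$. The bound also holds for algorithms with up to $cd/n^4$ random bits. At sample size $n=\lceil64/\epsilon^2\rceil$ and in these dimensions, excess risk $\epsilon$ costs $\tilde\Theta(d/\epsilon^4)$ queries without randomness and $\tilde\Theta(d/\epsilon^2)$ with it, although minimizing the empirical risk costs $\tilde\Theta(d/\epsilon^2)$ in both cases.

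## 1 Introduction

ZO algorithms train a model from function values, so their natural cost is the number of values they request. They usually approximate a gradient either by differences along random directions or by differences along all $d$ coordinates. For convex Lipschitz objectives, random 2-point estimates reach optimization error $\epsilon$ with $O(d/\epsilon^2)$ queries (Duchi et al., 2015; Shamir, 2017). Zhang et al. (2026) give near-optimal lower bounds for this task when the values are exact.

Less is known about generalization. Nikolakakis et al. (2022) extended the stability analysis of Hardt et al. (2016) to 2-point estimates. Liu et al. (2024) treated several estimators and algorithms, and obtained their best bounds for the deterministic coordinate-wise estimator. For convex, 1-Lipschitz, $\beta$-smooth losses, their Theorem 6 bounds the generalization error of full-batch ZO gradient descent (ZO-GD) by $O(\sum_t\alpha_t/n)$, given a small difference parameter and step sizes $\alpha_t\le2/\beta$. This leads to $O(d\beta/\epsilon)$ queries for excess risk $\epsilon$. We ask how far such a guarantee can be improved if it must not depend on $\beta$, allowing any estimator and any update rule.

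The closest lower bound is due to Amir et al. (2021a). They show that full-batch first-order methods need $\Omega(1/\epsilon^4)$ gradients, in a dimension exponential in $n$. Lower bounds for gradient descent itself appear in Amir et al. (2021b) and, in polynomial dimension, in Schliserman et al. (2024) and Livni (2024). These bounds cannot simply be multiplied by $d$. The Gibbs sampler of Gopi et al. (2022) uses only function values and can learn with $\tilde O(d/\epsilon^2)$ of them. To our knowledge, no lower bound above $\max\{d/\epsilon^2,1/\epsilon^4\}$ was known for general deterministic full-batch ZO algorithms.

Our contributions are the following.

- We prove a trade-off between optimization error, generalization error and queries for every deterministic full-batch ZO algorithm, in dimension $d\ge Cn^5\log n$ (Theorem 1). It extends to algorithms with up to $cd/n^4$ random bits.
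- We determine the resulting query complexity of learning up to logarithms (Table 1). A coordinate-wise ZO-GD is optimal among deterministic algorithms, and a modified 2-point ZO-GD saves a factor of about $1/\epsilon^2$.

The new result is Theorem 1. The other entries of the table rest on known techniques, and we prove them to make the comparison self-contained.

**Table 1.** Full-batch value queries for convex 1-Lipschitz losses, with $n=\lceil64/\epsilon^2\rceil$ and $d\ge C\epsilon^{-10}\log(1/\epsilon)$. Entries are tight up to logarithms in $d$ and $1/\epsilon$.

| Algorithms | Optimization error $\epsilon$ | Excess risk $\epsilon$ |
|---|---|---|
| Deterministic | $d/\epsilon^2$ | $d/\epsilon^4$ (new lower bound) |
| At most $c\epsilon^8d$ random bits | $d/\epsilon^2$ | $d/\epsilon^4$ (new lower bound) |
| Randomized | $d/\epsilon^2$ | $d/\epsilon^2$ |

## 2 Preliminaries

### 2.1 Notations

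We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, $\Pi$ for the projection onto it, and $[N]=\{1,\dots,N\}$. The quadratic Wasserstein distance is $W_2$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

### 2.2 Problem Setup

Each loss $f(\cdot,z):\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. For an i.i.d. sample $D=(z_1,\dots,z_n)$, let $R(w)=\mathbb E_zf(w,z)$ and $R_D(w)=\frac1n\sum_if(w,z_i)$.

**Definition 1.** A *full-batch ZO algorithm with $Q$ queries* adaptively chooses at most $Q$ points of $\mathbb R^d$, receives the exact value of $R_D$ at each, and outputs $\hat w\in\mathbb B$. Its rules are Borel maps that may depend on $n,d,\epsilon$ and on an independent seed. It *uses $b$ random bits* if the seed takes at most $2^b$ values, and it is *deterministic* if $b=0$.

We consider three errors:
$$\epsilon_{\rm opt}=\mathbb E\big[R_D(\hat w)-\min_{\mathbb B}R_D\big],\qquad\epsilon_{\rm gen}=\mathbb E\big[R(\hat w)-R_D(\hat w)\big],\qquad\epsilon_{\rm risk}=\mathbb ER(\hat w)-\min_{\mathbb B}R .$$
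They satisfy $\epsilon_{\rm risk}\le\epsilon_{\rm opt}+\epsilon_{\rm gen}$.

The *uniform stability* $\epsilon_{\rm stab}$ is the supremum of $\mathbb E[f(\hat w_D,z)-f(\hat w_{D'},z)]$ over all $z$ and all $D,D'$ that differ in one example. It satisfies $|\epsilon_{\rm gen}|\le\epsilon_{\rm stab}$ (Hardt et al., 2016, Theorem 2.2).

### 2.3 ZO Gradient Estimation

Our upper bounds use projected ZO-GD with an estimator $G_D$:
$$w_1=0,\qquad w_{t+1}=\Pi\big(w_t-\alpha G_D(w_t)\big),\qquad\hat w=\frac1T\sum_{t=1}^Tw_t.\tag{1}$$

**Coordinate-wise estimation.** Without a smoothness bound, differences of a fixed width need not approximate a subgradient. We therefore shrink the width from one coordinate to the next, as in lexicographic differentiation (Nesterov, 2005).

**Lemma 1.** *Let $F$ be convex and 1-Lipschitz, $w\in\mathbb R^d$ and $\delta\in(0,1)$. A deterministic procedure based on coordinate differences makes $O(d\log(2d/\delta))$ queries and returns $x,G$ such that $\|x-w\|\le\delta$ and $\|G-g\|\le\delta$ for all $g\in\partial F(x)$.*

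**Padded 2-point estimation.** Let $u,u'\sim\mathrm N(0,\mathbf I)$ be independent. Let
$$h(u)=\frac{R_D(w+\mu u)-R_D(w-\mu u)}{2\mu},$$
and let $\bar h$ be $h$ clipped to $[-H,H]$. We use
$$G_D(w)=\bar h(u)\,u+\sqrt{4H^2-\bar h(u)^2}\;u'.\tag{2}$$
Apart from the clipping, the first term is the usual central difference. The second term makes the size of the noise nearly independent of the data.

## 3 A Generic Lower Bound Framework for Full-Batch ZO Optimization

Throughout this section we assume
$$0<\epsilon\le c,\qquad n\ge\frac1\epsilon,\qquad d\ge Cn^5\log n,\qquad b\le\frac{cd}{n^4},\qquad\frac d{\epsilon^2}\le Q\le\frac{cd}{\epsilon^4\log n}.\tag{3}$$
We fix an algorithm with $Q$ queries and $b$ random bits. For now its queries lie in $\mathbb B$. The proof of Theorem 1 removes this restriction.

The construction hides a descent direction behind convex noise, with an independent copy of the noise for each dataset. An algorithm that finds the direction must also correlate with the part of the noise it has observed. For each seed, that part is a vector determined by the instance and the dataset. We penalize this vector on all examples outside the dataset.

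Several ingredients have predecessors. A weak direction hidden in a maximum of linear functions, behind one dominant initial piece, comes from Amir et al. (2021a). Penalties that vanish on the sample follow Feldman (2016), and Schliserman et al. (2024) and Livni (2024) encode the sample in the gradient. The correlation identity (6) below is a Gaussian fingerprinting argument (compare Dwork et al., 2015).

The first lemma bounds the observed part of the noise.

**Lemma 2.** *Let $M\ge2$, $Q\ge1$, and let $\xi_1,\dots,\xi_M\sim\mathrm N(0,\mathbf I/d)$ be independent. A deterministic procedure makes $Q$ adaptive queries $w$, each answered by $\max_i\langle\xi_i,w\rangle$ and the smallest maximizing index. If $\mathcal T$ is the transcript, then*
$$\mathbb E\,\Big\|\mathbb E\Big[\sum_i\xi_i\,\Big|\,\mathcal T\Big]\Big\|^2\le\frac{8Q\log M}d .$$

This lemma is close in spirit to the exact-value analysis of Zhang et al. (2026) and to the Fisher information bounds of Barnes et al. (2020). We claim no novelty for it. Its role here is to control the norm of the penalized vector.

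**Parameters.** Put
$$\lambda=800\epsilon,\qquad N=2n^2,\qquad\tau=\frac1{64n^2},\qquad M=\frac{100}{\tau^2},\qquad\rho=\sqrt{\frac{800\,Q\log M}d}.$$
Since $\log M=O(\log n)$, condition (3) gives
$$\lambda\le0.01,\qquad\tau\le0.01\lambda,\qquad1\le\lambda\rho\le\frac1{25\lambda}.\tag{4}$$

Examples are uniform on $[N]$. The letters $S,S'$ range over the $n$-element subsets of $[N]$, and $\omega,\omega'$ range over seeds. Draw independent $\mathrm N(0,\mathbf I/d)$ vectors $\theta$, $\xi_0$, $v_z$ for $z\in[N]$, and $\xi_{S,i}$ for all $S$ and $i\in[M]$. Let
$$\bar v_S=\frac1n\sum_{z\in S}v_z,\qquad a_S=\xi_0+\bar v_S,\qquad\mathcal B=\sigma\big(\theta,\xi_0,(v_z)_z\big).$$

**Ideal runs.** The ideal run $(S,\omega)$ is the run of the algorithm with seed $\omega$ on the function
$$F_S(w)=\lambda\langle\theta,w\rangle+\max\Big\{\tfrac18+\langle a_S,w\rangle,\ \max_i\langle\xi_{S,i},w\rangle\Big\}.$$
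Let $\mathcal T_{S,\omega}$ record $\max_i\langle\xi_{S,i},w\rangle$ and the smallest maximizing index at each query $w$ of this run. Define
$$m_{S,\omega}=\mathbb E\Big[\sum_i\xi_{S,i}\,\Big|\,\mathcal B,\mathcal T_{S,\omega}\Big],\qquad p_{S,\omega}=-\frac{m_{S,\omega}}{\max\{\rho,\|m_{S,\omega}\|\}}.$$

**The loss.** Before rescaling, the hard loss is the convex function
$$\begin{aligned}f(w,z)={}&\lambda\langle\theta,w\rangle+\langle v_z,w\rangle+\max\Big\{\tfrac18+\langle\xi_0,w\rangle,\ \max_{S,i}\langle\xi_{S,i}-\bar v_S,w\rangle\Big\}\\&+\max_{S\not\ni z,\ \omega}\big(\langle p_{S,\omega},w\rangle-\lambda\big)_+.\end{aligned}\tag{5}$$
The definition is not circular, because the ideal runs do not involve the last term. Our comparator is $w^*=-(\theta+\xi_0)/2$.

**Lemma 3.** *Fix $S$ and $\omega$. Let $D$ list the elements of $S$, and let $\hat w$ be the output with seed $\omega$ on the empirical risk of (5). With probability at least $0.9$ over the Gaussian vectors, every $f(\cdot,z)$ is 5-Lipschitz, $w^*\in\mathbb B$, and one of the following holds:*

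*(a) $R_D(\hat w)-R_D(w^*)\ge0.19\lambda$ and $R(\hat w)-R(w^*)\ge0.19\lambda$;*

*(b) $R(\hat w)-R(w^*)\ge0.1/(\lambda\rho)-1.07\lambda$.*

## 4 Applications

### 4.1 Deterministic Algorithms and Short Seeds

**Theorem 1.** *Assume (3). For every full-batch ZO algorithm with $Q$ queries and $b$ random bits, there are a finitely supported distribution and a convex 1-Lipschitz loss for which $\epsilon_{\rm risk}>\epsilon$, and for which either $\epsilon_{\rm opt}>\epsilon$ or*
$$\epsilon_{\rm stab}\ge\epsilon_{\rm gen}\ge\frac c\epsilon\sqrt{\frac d{Q\log n}}.$$
*The loss can be taken $\beta$-smooth for a finite $\beta$ that depends on the algorithm.*

**Remark 1.** In this regime, a deterministic algorithm that trains with the near-optimal $\tilde O(d/\epsilon^2)$ queries has worst-case generalization error $\tilde\Omega(1)$. The same holds for a random-direction method whose directions all come from one short seed.

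**Remark 2.** Theorem 1 is consistent with Theorem 6 of Liu et al. (2024), whose step size shrinks as $\beta$ grows. It limits guarantees that hold uniformly in $\beta$.

### 4.2 ZO-GD with Coordinate-Wise Gradient Estimation

**Theorem 2.** *Let $0<\epsilon\le1/2$, $T\ge6/\epsilon^2$ and $\alpha=1/(\epsilon T)$. Run (1) with the estimator of Lemma 1 and $\delta=\alpha/4$. This deterministic algorithm makes $O(Td\log(dT))$ queries and satisfies*
$$\epsilon_{\rm opt}\le\epsilon,\qquad\epsilon_{\rm stab}\le\frac4{\epsilon n}+\frac5{\epsilon\sqrt T}.$$

For $n\ge\epsilon^{-2}$ and $T\le\epsilon^{-4}$ the second term dominates, so the bound matches Theorem 1 up to logarithms.

### 4.3 ZO-GD with 2-Point Gradient Estimation

**Theorem 3.** *Let $0<\epsilon\le1/2$ and $d\ge\epsilon^{-2}$. Run (1) with estimator (2) and*
$$H^2=4\log(8/\epsilon^3),\qquad\mu=\frac{\epsilon^3}{2\sqrt d},\qquad T=\Big\lceil\frac{10H^2d}{\epsilon^2}\Big\rceil,\qquad\alpha=\frac1{\epsilon T}.$$
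*This algorithm makes $2T$ queries and satisfies $\epsilon_{\rm opt}\le\epsilon$ and $\epsilon_{\rm stab}\le4/(\epsilon n)+3\epsilon$.*

Up to logarithms, this rate can also be obtained from the sampler of Gopi et al. (2022).

**Corollary 1.** *Let $\epsilon\le c$, $n=\lceil64/\epsilon^2\rceil$ and $d\ge C\epsilon^{-10}\log(1/\epsilon)$. Let $Q_{\rm det}$ and $Q_{\rm rand}$ be the fewest queries with which a deterministic or a randomized full-batch ZO algorithm guarantees $\epsilon_{\rm risk}\le\epsilon$ for all convex 1-Lipschitz losses and all distributions. Then*
$$\frac{c\,d}{\epsilon^4\log(1/\epsilon)}\le Q_{\rm det}\le\frac{C\,d\log d}{\epsilon^4},\qquad\frac{c\,d}{\epsilon^2\log(1/\epsilon)}\le Q_{\rm rand}\le\frac{C\,d\log(1/\epsilon)}{\epsilon^2}.$$
*The bounds on $Q_{\rm det}$ also hold with $c\epsilon^8d$ random bits. For the goal $\epsilon_{\rm opt}\le\epsilon$, all three complexities are $\tilde\Theta(d/\epsilon^2)$.*

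## 5 Conclusion

For convex Lipschitz losses in high dimension, coordinate-wise estimation is nearly optimal among deterministic full-batch ZO methods. Random estimation reduces the cost of learning by a factor of about $1/\epsilon^2$, while changing the cost of training only by logarithms. We leave open the deterministic complexity for a prescribed smoothness constant, and the smallest dimension in which the separation appears.

## A Proof of the Lower Bound Framework

***Proof of Lemma 2.*** Let $m_i=\mathbb E[\xi_i\mid\mathcal T]$.

*Step 1: the cross terms vanish.* We show by induction that the $\xi_i$ are independent given the transcript. Suppose that their current conditional law is $\bigotimes_i\nu_i$, and that query $w$ receives value $y$ and index $i$. The new conditional law is obtained by conditioning

- $\nu_i$ on $\langle\xi_i,w\rangle=y$,
- $\nu_j$ on $\langle\xi_j,w\rangle<y$ for $j<i$,
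- $\nu_j$ on $\langle\xi_j,w\rangle\le y$ for $j>i$.

It is again a product. Hence $\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$. Stack the vectors as $\mathbf m,\boldsymbol\xi\in\mathbb R^{Md}$. Then $\mathbb E\|\sum_im_i\|^2=\mathbb E\|\mathbf m\|^2$.

*Step 2: the diagonal terms.* Let $\phi=\mathbf m/\|\mathbf m\|$, with $\phi=0$ if $\mathbf m=0$. This is a function of $\mathcal T$, and $\|\mathbf m\|=\mathbb E[\langle\phi,\boldsymbol\xi\rangle\mid\mathcal T]$. Therefore $\mathbb E\|\mathbf m\|^2\le\mathbb E\langle\phi,\boldsymbol\xi\rangle^2$.

Extend the query rules and $\phi$ measurably to all answer sequences, keeping $\|\phi\|\le1$. For a fixed $I\in[M]^Q$, consider the run whose $t$-th answer is $(\langle\xi_{I_t},w_t\rangle,I_t)$. Let $\phi^I$ be the resulting value of $\phi$. This run makes $Q$ adaptive linear measurements of $\boldsymbol\xi$, and we regard $\langle\phi^I,\boldsymbol\xi\rangle$ as one more.

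Gram–Schmidt turns these measurements into orthogonal vectors $o_1,\dots,o_{Q+1}$ of norm 1 or 0, each determined by the earlier results. Given those results, $\langle o_t,\boldsymbol\xi\rangle$ is centered Gaussian with variance at most $1/d$. Since $\phi^I$ lies in the span of the $o_t$,
$$\mathbb E\exp\Big(\frac d4\langle\phi^I,\boldsymbol\xi\rangle^2\Big)\le\mathbb E\exp\Big(\frac d4\sum_t\langle o_t,\boldsymbol\xi\rangle^2\Big)\le2^{(Q+1)/2}.$$
The true run coincides with one of these $M^Q$ runs. By Jensen's inequality,
$$\mathbb E\langle\phi,\boldsymbol\xi\rangle^2\le\frac4d\log\big(M^Q\,2^{(Q+1)/2}\big)\le\frac{8Q\log M}d.\qquad\square$$

***Proof of Lemma 3.*** Let $\tilde w$ be the output of the ideal run $(S,\omega)$, and write $m=m_{S,\omega}$.

*Step 1: a correlation identity.* The function $F_S$ depends only on the vectors $\lambda\theta+a_S$ and $\lambda\theta+\xi_{S,i}$, $i\in[M]$. Since $a_S$ has covariance $\frac{n+1}{nd}\mathbf I$, the vector
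$$U=\theta-\frac{\lambda n}{n+1}a_S-\lambda\sum_i\xi_{S,i}$$
is uncorrelated with all of them. By joint Gaussianity, $U$ is independent of $\tilde w$. Thus
$$\mathbb E\langle U,\tilde w\rangle^2\le\frac{1+\lambda^2(M+1)}d\le\frac{2M}d.$$
The output $\tilde w$ is determined by $\mathcal B$ and $\mathcal T_{S,\omega}$. Conditioning on them gives
$$Y:=\mathbb E[\langle U,\tilde w\rangle\mid\mathcal B,\mathcal T_{S,\omega}]=\langle\theta,\tilde w\rangle-\frac{\lambda n}{n+1}\langle a_S,\tilde w\rangle-\lambda\langle m,\tilde w\rangle,\qquad\mathbb EY^2\le\frac{2M}d.\tag{6}$$

*Step 2: two tail bounds.* For $S'\ne S$, put
$$k_{S'}=\frac{|S\setminus S'|}{n^2+n}\in\Big[\frac1{2n^2},\frac12\Big],\qquad\Delta_{S'}=\bar v_S-\bar v_{S'}-k_{S'}a_S.$$
Here $k_{S'}$ is the regression coefficient of $\bar v_S-\bar v_{S'}$ on $a_S$. So $\Delta_{S'}$ is a centered Gaussian vector with covariance at most $2\mathbf I/d$, independent of $(\theta,a_S,(\xi_{S,i})_i)$. Those vectors determine the ideal run. Hence every query $w$ of that run satisfies
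$$\mathbb P\big(\langle\Delta_{S'},w\rangle>\tau\big)\le e^{-d\tau^2/4},\qquad\mathbb P\big(\langle\xi_{S',i},w\rangle>\tau\big)\le e^{-d\tau^2/4}.\tag{7}$$

Next, take any $S',\omega'$, a fixed $w\in\mathbb B$ and a real $t$. Jensen's inequality gives
$$\mathbb E\big[e^{t\langle m_{S',\omega'},w\rangle}\mid\mathcal B\big]\le e^{t^2M/(2d)}.$$
The event $\langle p_{S',\omega'},w\rangle>\lambda$ implies $-\langle m_{S',\omega'},w\rangle>\lambda\rho\ge1$. Therefore
$$\mathbb P\big(\langle p_{S',\omega'},w\rangle>\lambda\mid\mathcal B\big)\le e^{-d/(2M)}.\tag{8}$$
When $S'\ne S$, this applies to the queries of the run $(S,\omega)$, because they are independent of $p_{S',\omega'}$ given $\mathcal B$. For every $S'$, it applies to the $\mathcal B$-measurable point $w^*$ whenever $w^*\in\mathbb B$.

*Step 3: the good event.* We claim that the following hold together with probability at least $0.9$.

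1. All the drawn Gaussian vectors have norms in $[0.99,1.01]$, and $|\langle\theta,\xi_0\rangle|\le0.01$.
2. The average of $(\xi_{S,i})_i$ and the average of $(\xi_{S',i})_{S',i}$ over all pairs both have norm at most $\tau$.
3. $\|m\|\le\rho$ and $|Y|\le0.01$.
4. For every query $w$ of the run $(S,\omega)$, every $S'\ne S$ and all $i,\omega'$, we have $\langle\Delta_{S'},w\rangle\le\tau$, $\langle\xi_{S',i},w\rangle\le\tau$ and $\langle p_{S',\omega'},w\rangle\le\lambda$.
5. For all $z,S',i,\omega'$, we have $|\langle v_z,w^*\rangle|\le\tau$, $\langle\xi_{S',i},w^*\rangle\le\tau$ and $\langle p_{S',\omega'},w^*\rangle\le\lambda$.

Item 2 fails with probability at most $2/(M\tau^2)=0.02$ by Markov's inequality. Given $\mathcal B$, the ideal run is a procedure of the kind in Lemma 2, so $\mathbb P(\|m\|>\rho)\le0.01$. By (6) and (3), $\mathbb P(|Y|>0.01)\le2\cdot10^4M/d\le0.01$.

Item 1 implies $w^*\in\mathbb B$. Gaussian concentration, (7) and (8) show that items 1, 4 and 5 fail with total probability at most
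$$C_0(Q+1)N^nM\,2^b\exp(-c_0d/n^4)$$
for absolute constants $c_0,C_0>0$. The logarithm of the prefactor is $O(\log d+n\log n+b)$. By (3), $d/n^4$ is at least $Cn\log n$, at least $d^{1/5}$, and at least $b/c$. So this probability is at most $0.01$, which proves the claim.

We now work on the good event. By item 1, the Lipschitz constant of (5) is at most $1.01\lambda+1.01+2.02+1\le5$.

*Step 4: the real run equals the ideal run.* Let $w$ be an ideal query. For $z\in S$, the last term of (5) involves only sets $S'\ne S$, so it vanishes by item 4. Consequently,
$$R_D(w)=\lambda\langle\theta,w\rangle+\max\Big\{\tfrac18+x,\ \max_i\langle\xi_{S,i},w\rangle,\ \max_{S'\ne S,\,i}\langle\xi_{S',i}+\bar v_S-\bar v_{S'},w\rangle\Big\},$$
where $x=\langle a_S,w\rangle$. The second entry is at least $-\tau$ by item 2. Each term of the third entry is at most $2\tau+k_{S'}x$ by item 4.

- If $x\le-6n^2\tau$, then $2\tau+k_{S'}x\le-\tau$.
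- If $x>-6n^2\tau$, then $2\tau+k_{S'}x\le8n^2\tau+x=\frac18+x$.

The third entry can therefore be dropped, and $R_D(w)=F_S(w)$. By induction over the queries, the two runs coincide and $\hat w=\tilde w$.

*Step 5: comparing risks.* Item 1 gives $\langle\theta,w^*\rangle\le-0.48$ and $\langle\xi_0,w^*\rangle\le-0.48$. With item 5, this yields
$$f(w^*,z)\le-0.48\lambda+3\tau\qquad\text{for every }z.\tag{9}$$
Keeping only the pieces indexed by $S$ and using item 2,
$$R_D(\hat w)\ge\lambda\langle\theta,\hat w\rangle-\tau.\tag{10}$$
For the population risk, bound the maximum over all pairs $(S',i)$ from below by their average. The average of the $\bar v_{S'}$ is $\mathbb E_zv_z$, so it cancels the second term of (5). At least half of the examples lie outside $S$. Hence
$$R(\hat w)\ge\lambda\langle\theta,\hat w\rangle-\tau+\tfrac12\big(\langle p_{S,\omega},\hat w\rangle-\lambda\big)_+.\tag{11}$$

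If $\langle\theta,\hat w\rangle\ge-1/4$, then (9)–(11) and $4\tau\le0.04\lambda$ give (a).

Otherwise, (6) and $\|a_S\|\le2.02$ give
$$\lambda\langle m,\hat w\rangle\le-0.25+2.02\lambda+0.01\le-0.2.$$
Since $\|m\|\le\rho$, we obtain $\langle p_{S,\omega},\hat w\rangle\ge0.2/(\lambda\rho)$. Together with $\langle\theta,\hat w\rangle\ge-1.01$, inequalities (9) and (11) give (b). $\square$

## B Proof of the Lower Bound for Deterministic Algorithms

***Proof of Theorem 1.*** *Step 1: queries outside the ball.* For $r(w)=\max\{1,\|w\|\}$, define
$$\tilde f(w,z)=\frac1{30}\Big[r(w)f\big(w/r(w),z\big)+11\big(r(w)-1\big)+\frac\lambda{100}\sqrt{1+\|w\|^2}\Big].$$
A value of the empirical risk of $\tilde f$ can be computed from one value of the empirical risk of $f$ inside $\mathbb B$. The given algorithm, run on $\tilde f$, thus induces an algorithm for $f$ with the same $Q$ and $b$ and with queries in $\mathbb B$. We build (5) for this induced algorithm.

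Suppose that $f(\cdot,z)$ is 5-Lipschitz. Since $f(0,z)=1/8$, we have $|f|\le6$ on $\mathbb B$. Consider
$$\Phi(w,r)=rf(w/r,z)+11(r-1)\qquad\text{on the convex set }\{r\ge r(w)\}.$$
This function is jointly convex and 5-Lipschitz in $w$, and its slope in $r$ lies in $[0,22]$. So $\Phi(w,r(w))=\min_{r\ge r(w)}\Phi(w,r)$ is convex and 27-Lipschitz. It follows that $\tilde f(\cdot,z)$ is strictly convex and 1-Lipschitz.

*Step 2: fixing the instance.* The sample has no repeated example with probability at least $3/4$. We average Lemma 3 over $S$ and $\omega$. This gives a realization of the Gaussian vectors for which $f$ is 5-Lipschitz, $w^*\in\mathbb B$, and (a) or (b) holds with probability at least $2/3$ over the sample and the seed.

On $\mathbb B$, passing from $f$ to $\tilde f$ changes risk differences by at most $\lambda/100$ and then divides them by 30. In case (a), both differences are at least $0.18\lambda/30\ge4\epsilon$. In case (b), condition (4) shows that the population difference is at least
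$$\frac1{30}\Big(\frac{0.1}{\lambda\rho}-1.08\lambda\Big)\ge X:=\frac1{600\lambda\rho}\ge\frac\lambda{24}\ge33\epsilon.$$

*Step 3: smoothing.* There are finitely many datasets and seeds. Let $P$ be the finite set consisting of $w^*$ and of all queries and outputs of all runs on $\tilde f$.

For each $z$, choose a supporting affine function of $\tilde f(\cdot,z)$ at every point of $P$, and take their maximum. By strict convexity, this maximum is affine near each point of $P$. Convolve it with a smooth symmetric probability density of sufficiently small compact support.

The result is convex and 1-Lipschitz, has a Lipschitz gradient, and agrees with $\tilde f(\cdot,z)$ on $P$. All runs, and all the risk differences in Step 2, are unchanged.

*Step 4: the errors.* Excess risk is nonnegative, so $\epsilon_{\rm risk}\ge\frac23\cdot4\epsilon>\epsilon$.

Now suppose that $\epsilon_{\rm opt}\le\epsilon$. By Markov's inequality, case (a) has probability at most $1/4$. Case (b) then has probability at least $1/3$, and
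$$\epsilon_{\rm gen}\ge\epsilon_{\rm risk}-\epsilon_{\rm opt}\ge\frac X3-\epsilon\ge\frac X4\ge\frac c\epsilon\sqrt{\frac d{Q\log n}}.\qquad\square$$

## C Proof of the Generalization Bounds for ZO-GD

The next lemma is the nonsmooth stability argument of Bassily et al. (2020), with an optimal coupling in place of shared randomness.

**Lemma 4.** *Suppose that, for all datasets $D,D'$ and all $w,w'\in\mathbb B$,*
$$R_D(w')\ge R_D(w)+\langle\mathbb EG_D(w),w'-w\rangle-\kappa,\qquad\mathbb E\|G_D(w)\|^2\le V,\qquad W_2^2\big(G_D(w),G_{D'}(w')\big)\le B.$$
*Then (1) satisfies*
$$\epsilon_{\rm opt}\le\frac1{2\alpha T}+\frac{\alpha V}2+\kappa,\qquad\epsilon_{\rm stab}\le\frac{4\alpha T}n+\sqrt{4\alpha T\kappa+\alpha^2TB}.$$

*Proof.* For fixed $D$ and $v\in\mathbb B$,
$$\mathbb E\|w_{t+1}-v\|^2\le\mathbb E\|w_t-v\|^2-2\alpha\,\mathbb E[R_D(w_t)-R_D(v)-\kappa]+\alpha^2V.$$
Summing over $t$ and using convexity gives the first bound.

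Let $D,D'$ differ in one example. Uniform stability depends only on the laws of the two outputs, so we may couple the two estimates optimally at every step. The function $R_D-R_{D'}$ is $(2/n)$-Lipschitz. Applying the first hypothesis twice gives
$$\langle\mathbb EG_D(w)-\mathbb EG_{D'}(w'),w-w'\rangle\ge-\frac2n\|w-w'\|-2\kappa.$$
Thus $\delta_t=\|w_t-w_t'\|$ satisfies
$$\mathbb E\delta_{t+1}^2\le\mathbb E\delta_t^2+\frac{4\alpha}n\mathbb E\delta_t+4\alpha\kappa+\alpha^2B.$$
For $\Lambda=\max_{t\le T}(\mathbb E\delta_t^2)^{1/2}$, we obtain $\Lambda^2\le4\alpha T\Lambda/n+4\alpha T\kappa+\alpha^2TB$. Solving for $\Lambda$ and using $\epsilon_{\rm stab}\le\Lambda$ completes the proof. $\square$

***Proof of Lemma 1.*** Put $\eta=\delta/(2\sqrt d)$, and start from $x=w$ and $r=\delta/2$. For $j=1,\dots,d$, consider $\varphi(t)=F(x+t\mathbf e_j)$ on the interval $J=[-r,r]$. Its secant slopes lie in a range of length 2.

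Split $J$ into five equal parts, with secant slopes $s_1\le\dots\le s_5$. All secant slopes within the second part lie in $[s_1,s_3]$, and all those within the fourth lie in $[s_3,s_5]$. Replace $J$ by the part with the shorter of these two ranges. This halves the range at the cost of six queries.

After $\lceil\log_2(2/\eta)\rceil$ rounds we have $J=[t-\ell,t+\ell]$, and the slopes $s^-\le s^+$ on its two halves differ by at most $\eta$. Set $G_j=s^+$, move $x$ to $x+t\mathbf e_j$, and replace $r$ by $\eta\ell/4$.

The radius shrinks by a factor of at least 4 at each coordinate. So the final $x$ is within $\delta$ of $w$, and the moves after coordinate $j$ total at most $\eta\ell/2$. These moves change the two difference quotients of width $\ell$ by at most $\eta$. Every subgradient $g$ at the final point therefore has $g_j\in[s^--\eta,s^++\eta]$. Hence $\|G-g\|\le2\eta\sqrt d=\delta$. $\square$

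***Proof of Theorem 2.*** For $w,w'\in\mathbb B$, Lemma 1 gives
$$R_D(w')\ge R_D(x)+\langle g,w'-x\rangle\ge R_D(w)+\langle G,w'-w\rangle-4\delta,$$
and $\|G\|\le2$. Apply Lemma 4 with $\kappa=\alpha$, $V=4$ and $B=16$, noting that $\alpha\le\epsilon/6$. $\square$

***Proof of Theorem 3.*** We verify the three hypotheses of Lemma 4. The function $h$ is odd and 1-Lipschitz. By the Gaussian Poincaré and concentration inequalities,
$$\mathbb Eh^2\le1,\qquad\mathbb P(|h|>t)\le2e^{-t^2/2}.$$

*Mean.* Let $R_{D,\mu}(w)=\mathbb ER_D(w+\mu u)$. This function is convex, satisfies $R_D\le R_{D,\mu}\le R_D+\mu\sqrt d$, and has gradient $\mathbb E[h(u)u]$. Integrating the tail bound gives $\mathbb E(h-\bar h)^2\le4e^{-H^2/2}$. By Bessel's inequality,
$$\|\mathbb EG_D(w)-\nabla R_{D,\mu}(w)\|\le2e^{-H^2/4}=\epsilon^3/4.$$
Since $\mathbb B$ has diameter 2, we may take $\kappa=\epsilon^3$.

*Second moment.* Directly from (2), we may take $V=5H^2d$.

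*Coupling.* Put $q(u)=\bar h(u)/(2H)\in[-\frac12,\frac12]$ and
$$Z=\frac{G_D(w)}{2H}=q(u)u+\sqrt{1-q(u)^2}\,u'.$$
Given $u$, the density of $Z$ relative to $\gamma=\mathrm N(0,\mathbf I)$ is a Mehler kernel. Its squared $L^2(\gamma)$ norm is
$$(1-q^4)^{-d/2}e^{q^2\|u\|^2/(1+q^2)}\le(16/15)^{d/2}e^{\|u\|^2/5},$$
which is integrable in $u$. So $Z$ has a density in $L^2(\gamma)$.

For an orthonormal Hermite polynomial $\psi$ of degree $j$, Mehler's formula gives $\mathbb E\psi(Z)=\mathbb E[q(u)^j\psi(u)]$. We apply Parseval's identity, and then Bessel's inequality in each degree:
$$\chi^2(Z\,\|\,\gamma)=\sum_{j\ge1}\sum_{\deg\psi=j}\big(\mathbb E[q^j\psi]\big)^2\le\sum_{j\ge1}\mathbb Eq^{2j}\le\frac43\mathbb Eq^2\le\frac1{3H^2}.$$
The inequality of Talagrand (1996) states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for every probability measure $\nu$. Also $\mathrm{KL}\le\chi^2$. Hence
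$$W_2^2\big(G_D(w),\mathrm N(0,4H^2\mathbf I)\big)\le8/3\qquad\text{for all }D,w.$$
By the triangle inequality we may take $B=11$.

Lemma 4 now gives $\epsilon_{\rm opt}\le\epsilon/2+\epsilon/4+\epsilon^3\le\epsilon$. Since $T\ge11/\epsilon^4$, it also gives $\epsilon_{\rm stab}\le4/(\epsilon n)+\sqrt5\,\epsilon$. $\square$

## D Proof of the Query Complexities

***Proof of Corollary 1.*** For the upper bounds, apply Theorems 2 and 3 with $\epsilon'=\epsilon/8$, taking $T=\lceil6/\epsilon'^4\rceil$ in Theorem 2. Since $n\ge\epsilon'^{-2}$, both give $\epsilon_{\rm risk}\le8\epsilon'$. For optimization alone, take $T=\lceil6/\epsilon^2\rceil$ in Theorem 2.

The lower bound for deterministic algorithms and for short seeds is Theorem 1.

It remains to prove the randomized lower bound, an optimization bound of the type established by Zhang et al. (2026). Put $\lambda=100\epsilon$, $M=\lceil10^6/\lambda^2\rceil$ and $\rho^2=800Q\log M/d$. Use the data-independent loss $F/2$, where
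$$F(w)=\max_{i\le M}\langle\lambda\theta+\xi_i,w\rangle$$
and $\theta,\xi_i\sim\mathrm N(0,\mathbf I/d)$ are independent.

Condition on the seed, and let $m=\mathbb E[\sum_i\xi_i\mid\theta,\mathcal T]$, with $\mathcal T$ as in Lemma 2. The vector $\theta-\lambda\sum_i\xi_i$ is independent of $F$. As in (6),
$$\mathbb E\big(\langle\theta,\hat w\rangle-\lambda\langle m,\hat w\rangle\big)^2\le(1+\lambda^2M)/d.$$
Together with Lemma 2, Markov's inequality and Gaussian concentration, this shows that the following hold with probability at least $0.9$:

- all the drawn vectors have norms in $[0.99,1.01]$;
- $\|m\|\le\rho$ and $|\langle\theta,\hat w\rangle-\lambda\langle m,\hat w\rangle|\le0.01$;
- $\|\frac1M\sum_i\xi_i\|\le\lambda/100$ and $\max_i\langle\xi_i,-\theta/\|\theta\|\rangle\le\lambda/100$.

If $Q\le cd/(\epsilon^2\log(1/\epsilon))$, then $\lambda\rho\le0.49$. On the event above, $F/2$ is 1-Lipschitz, $F(\hat w)\ge-0.51\lambda$, and $F(-\theta/\|\theta\|)\le-0.98\lambda$. Averaging over the seed and the Gaussian vectors gives an admissible instance with
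$$\epsilon_{\rm risk}=\epsilon_{\rm opt}\ge0.9\cdot\frac{0.47\lambda}2>\epsilon.\qquad\square$$
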